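# On the hardness of approximating possible causal effects with latent variables via adjustment

Claude

*Autonomous unpublished manuscript*

**Keywords:** Causal effects; Latent confounders; Partial ancestral graph; Set determination; Hardness of approximation

## Abstract

When latent confounders may be present, a partial ancestral graph (PAG) usually leaves the effect of $X$ on $Y$ undetermined. One can still report the set of values that covariate adjustment yields in the graphs consistent with the PAG. Wang, Tao, Qin and Zhou compute this set in time $2^{O(d)}$ for $d$ observed variables. Listing takes exponential time because the set can be exponentially large, but this does not rule out a fast approximation or summary.

We prove tight worst-case limits on such approximations for linear Gaussian models, with the true PAG and covariance matrix given. The midpoint of Leamer's extreme bounds, which ignores the graph, approximates the set, its extremes, its mean and its median within the half-width $\rho$ of those bounds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees error $(1-\varepsilon)\rho$ for any of these, for any fixed $\varepsilon>0$. Nor can it distinguish at most $2^{\varepsilon d}$ effects, all negative, from at least $2^{(1-\varepsilon)d}$ effects, almost all positive. These results hold for PAGs of clique number four and for every fixed bound $\kappa>1$ on the condition number. Under the randomized exponential time hypothesis, these tasks need time $2^{d/\mathrm{polylog}\,d}$. Without latent variables, the set can be approximated in polynomial time within $(2(\kappa^2-1)+\varepsilon)\rho$.

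## 1. Introduction

Conditional independences identify a causal graph only up to Markov equivalence, and equivalent graphs can disagree about a causal effect. Maathuis et al. [2] therefore proposed to report all the effects that occur in the equivalence class. Without latent variables, these possible effects can be read from the neighborhood of the treatment [2] and enumerated without redundancy [3]. Their multiplicities can also be computed efficiently [4].

With latent variables, the equivalence class consists of maximal ancestral graphs (MAGs) and is represented by a PAG. Malinsky and Spirtes [5] obtained possible effects by enumerating MAGs. Wang, Tao, Qin and Zhou [1], who call the task *set determination*, showed that each MAG contributes at most one effect identifiable by adjustment. They then found all these effects in time $2^{O(d)}$, a super-exponential improvement. They also observed that there can be $2^{d-2}$ effects, so no listing algorithm runs in polynomial time.

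This lower bound concerns only the length of the output. A user seldom needs every value. It usually suffices to know roughly where the effects lie, whether they share a sign, or what a typical one is. These questions have short answers, so one might hope to improve the method of [1] until it answers them in polynomial time.

In this paper, we determine how accurate such a method can be in the worst case. In a linear Gaussian model, every adjusted effect lies in an interval $[c-\rho,c+\rho]$ computed from the covariance matrix alone, known as Leamer's extreme bounds [6]. Reporting $c$ thus has error at most $\rho$. Our contributions are as follows.

1. We show that the adjustability condition of [1] can express disconnection in a switching network. Four is a sufficient clique number, and no circle at $X$ is needed (Theorem 1).
2. We reduce 3-SAT, by a randomized reduction, to distinguishing two extreme situations (Theorem 3). In one, there are at most $2^{\varepsilon d}$ possible effects, all negative and near $c-\rho$. In the other, at least $2^{(1-\varepsilon)d}$ effects fill the interval up to small gaps, and almost all are positive and near $c+\rho$.
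3. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm improves the guarantee $\rho$ by a constant factor (Corollary 1). Under the randomized gap exponential time hypothesis, the $2^{O(d)}$ time of [1] is optimal up to the constant in the exponent, even when the error may be a small constant times $\rho$ (Theorem 4).

Set determination is thus approximation resistant, in the spirit of Håstad [7]. Sec. 4 shows that for condition numbers near one, this resistance disappears when latent variables are excluded.

The closest hardness result is that of Wang and Zhou [8], who prove that completely orienting a PAG under background knowledge is NP-hard. Their problem is tractable when the clique number and the number of vertices carrying knowledge are bounded. Our instances have clique number four and no background knowledge. Akbari et al. [9] prove that it is NP-hard to find a cheapest set of edges whose deletion makes an effect identifiable. Knaeble et al. [10] search for extreme regression coefficients over all covariate subsets by branch and bound. Bellot [11] bounds effects in a PAG without restricting attention to adjustment. To our knowledge, the output size was the only lower bound known for the problem of [1].

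## 2. Preliminary

### 2.1. Ancestral graphs

We use the terminology of [1] and assume no selection bias. Bold letters denote vertex sets, and $[N]=\{1,\dots,N\}$. Two vertices joined by $\leftrightarrow$ are *spouses*. The *clique number* of a graph is the largest number of pairwise adjacent vertices.

A *collider path* is a path whose interior vertices are all colliders. It is *inducing* if each interior vertex is an ancestor of an endpoint. A path $\langle V_0,\dots,V_k,V,V'\rangle$ with $k\ge1$ is *discriminating for* $V$ if $V_0$ is not adjacent to $V'$ and each of $V_1,\dots,V_k$ is both a collider and a parent of $V'$.

**Proposition 1** (Richardson and Spirtes [12]; Zhang and Spirtes [13]).

1. *An ancestral graph is maximal if and only if no inducing path joins two non-adjacent vertices. Replacing each bi-directed edge of a MAG by a latent common parent gives a directed acyclic graph (DAG) represented by that MAG.*
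2. *Markov equivalent MAGs have the same adjacencies and unshielded colliders.*
3. *Changing $V\to V'$ to $V\leftrightarrow V'$ in a MAG gives a Markov equivalent MAG if (a) there is no other directed path from $V$ to $V'$; (b) every parent of $V$ is a parent of $V'$, and every spouse of $V$ is a parent or spouse of $V'$; and (c) no discriminating path for $V$ ends with $V,V'$.*

### 2.2. Possible causal effects

Given a MAG $\mathcal M$, delete the directed edges out of $X$. Let $\mathbf D(\mathcal M)$ be the set of vertices $V\neq X$ joined to $X$, in the resulting graph, by a collider path all of whose vertices are ancestors of $X$ or $Y$ in that graph. This is the D-SEP set used in [1].

**Proposition 2** (Wang et al. [1, Theorem 1]). *Let $X$ be an ancestor of $Y$ in a MAG $\mathcal M$. Some DAG represented by $\mathcal M$ has an observed adjustment set for $(X,Y)$ if and only if $\mathbf D(\mathcal M)$ contains no descendant of $X$ in $\mathcal M$. In every such DAG, $\mathbf D(\mathcal M)$ is an adjustment set.*

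Let $\mathbf U$ be the set of observed variables other than $X,Y$. The $d$ observed variables are centered and jointly Gaussian, with positive definite covariance matrix $\Sigma$. Its *condition number* $\kappa(\Sigma)$ is the ratio of its largest to its smallest eigenvalue. Adjusting for $\mathbf W\subseteq\mathbf U$ gives the effect
$$\beta(\mathbf W)=\mathrm{Cov}(X,Y\mid \mathbf W)\,/\,\mathrm{Var}(X\mid \mathbf W).$$

**Definition 1** (Possible causal effects). For a PAG $\mathcal P$, let $\mathrm{AS}(\mathcal P)$ be the family of sets $\mathbf D(\mathcal M)$, where $\mathcal M$ is consistent with $\mathcal P$, $X$ is an ancestor of $Y$ in $\mathcal M$, and $\mathbf D(\mathcal M)$ contains no descendant of $X$. Put
$$\mathrm{CE}=\mathrm{CE}(\mathcal P,\Sigma)=\{\beta(\mathbf W):\mathbf W\in\mathrm{AS}(\mathcal P)\}.$$
An *instance* is a pair $(\mathcal P,\Sigma)$ such that $\mathrm{CE}\neq\emptyset$ and $\Sigma$ is rational and faithful to $\mathcal P$. Faithful means that the conditional independences of $\Sigma$ are exactly the m-separations of $\mathcal P$.

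This is the set computed in [1]. As there, we leave out MAGs in which $X$ is not an ancestor of $Y$. No such MAG occurs in our constructions.

We also use a standard fact [14, Theorem 3.2]. In a linear Gaussian model on a DAG, the covariance minor that tests a d-connection is a nonzero polynomial in the parameters. Rescaling the variables shows that this remains true when all error variances are fixed to one.

### 2.3. Extreme bounds

Let $\Gamma$ be the $2\times2$ covariance matrix of $\mathbb E[X\mid\mathbf U]$ and $\mathbb E[Y\mid\mathbf U]$. Define $c$ and $\rho\ge0$ by
$$c=\frac{\beta(\emptyset)+\beta(\mathbf U)}2,\qquad 4\rho^2=\big(\beta(\mathbf U)-\beta(\emptyset)\big)^2+\frac{\det\Gamma}{\mathrm{Var}(X)\,\mathrm{Var}(X\mid\mathbf U)}.\tag{1}$$

**Proposition 3** (Leamer [6]). *For every $\mathbf W\subseteq\mathbf U$, we have $|\beta(\mathbf W)-c|\le\rho$.*

**Proof.** Replacing $Y$ by $Y-\beta(\emptyset)X$ shifts $c$ and all the $\beta(\mathbf W)$ equally and preserves $\rho$. So assume $\mathrm{Cov}(X,Y)=0$.

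Use covariance as the inner product, and let $\Pi$ be the projection onto the span of $\mathbf W$. Write $\sigma=\mathrm{Var}(X)$, $b=\beta(\mathbf W)$, $u=\mathbb E[X\mid\mathbf U]$ and $v=\mathbb E[Y-bX\mid\mathbf U]$. The definition of $b$ gives $\langle\Pi u,v\rangle=-b\sigma$. Since $2\Pi-\mathrm{Id}$ is an isometry, the Cauchy–Schwarz inequality gives $(2b\sigma+\langle u,v\rangle)^2\le\|u\|^2\|v\|^2$. This expands to
$$4\sigma(\sigma-\Gamma_{11})b^2+4\sigma\Gamma_{12}b\le\det\Gamma .$$
Now substitute $\sigma-\Gamma_{11}=\mathrm{Var}(X\mid\mathbf U)$ and $\beta(\mathbf U)=-\Gamma_{12}/(\sigma-\Gamma_{11})$, and complete the square. □

### 2.4. Complexity assumptions

Randomized algorithms must succeed with probability $2/3$. The size of a 3-CNF formula is its number of variables plus its number of clauses. We use two standard hypotheses.

- The randomized exponential time hypothesis (*ETH*) implies that 3-SAT on formulas of size $n$ has no $2^{o(n)}$-time randomized algorithm [15].
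- Randomized *Gap-ETH* [16,17] asserts that there are $\gamma,a_0>0$ with the following property. No $O(2^{a_0n})$-time randomized algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

A *label cover* instance is a bipartite graph with edge set $E$ and a map $\pi_e:[p]\to[q]$ for each edge. A labeling gives each left vertex $u$ a label $a_u\in[p]$ and each right vertex $w$ a label $b_w\in[q]$. It satisfies $e=(u,w)$ if $\pi_e(a_u)=b_w$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Proposition 4** (Bafna, Minzer and Vyas [18, Theorem 1.2]). *For every $\delta>0$, there are a constant $C$ and a polynomial-time reduction from 3-CNF formulas of size $n$ to label cover instances of size at most $n(\log n)^C$, with $p,q=O_\delta(1)$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\delta$.*

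## 3. Proposed construction and lower bounds

In Sec. 3.1, we build a PAG whose possible adjustment sets encode a network problem. In Sec. 3.2, we choose a covariance matrix under which each effect reveals the size of the encoded solution. Sec. 3.3 gives the reduction from 3-SAT, and Sec. 3.4 gives its consequences. The proofs are collected in Sec. 3.5.

### 3.1. Adjustment sets of a PAG that encodes a network

By Proposition 2, adjustment fails when a bi-directed path through ancestors of $Y$ joins $X$ to a mediator. We let the circles of the PAG decide which vertices of a bi-directed network are ancestors of $Y$. Those vertices then act as switches.

**Definition 2** (Network). A *network* $\mathcal N$ consists of the following.

1. A connected simple graph $H$ with distinct non-adjacent vertices $X,M$. Every other vertex has degree at least two, and $H$ together with the edge $XM$ has no triangle.
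2. An independent set $\mathbf Z$ of *switches*, containing neither $X$, $M$ nor any of their neighbors. The other vertices of $H$, including $X$ and $M$, form the set $\mathbf J$ of *junctions*.
3. Nonempty sets $\mathbf S_1,\dots,\mathbf S_N\subseteq\mathbf Z$, with $N\geq1$, called *requests*.

A set $I\subseteq[N]$ is *feasible* if $X$ and $M$ are disconnected in $H[\mathbf J\cup\bigcup_{i\in I}\mathbf S_i]$. We require $\emptyset$ to be feasible. Let $\mathrm{val}(\mathcal N)$ be the largest value of $|I|/N$ over feasible sets $I$.

Subsets of feasible sets are feasible.

**Definition 3** (The graph $\mathcal P(\mathcal N,m)$). Let $m\ge1$. Take the vertices of $H$, the outcome $Y$, two vertices $A_J,B_J$ for each junction $J$, and vertices $R_i,G_{i,1},\dots,G_{i,m}$ for each $i\in[N]$. The switches, the $R_i$ and the $G_{i,k}$ form the set $\mathbf F$ of *free* vertices. The edges are:

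1. $V\leftrightarrow V'$ for each edge $VV'$ of $H$, and $X\to M$;
2. $B_J\circ\!\!\to A_J$, $J\to A_J$, $A_J\to Y$ and $J\to Y$ for each junction $J$;
3. $Z\to R_i$ for $Z\in\mathbf S_i$, and $R_i\to G_{i,k}$, $X\leftrightarrow R_i$, $X\leftrightarrow G_{i,k}$ for all $i,k$;
4. $V\circ\!\!\to Y$ for each $V\in\mathbf F$.

The vertices $A_J,B_J$ force every junction to be an ancestor of $Y$. The $R_i$ will control the effect. The $G_{i,k}$ make a large feasible set correspond to many adjustment sets. For a vertex set $\mathbf W$, write $I(\mathbf W)=\{i:R_i\in\mathbf W\}$.

**Theorem 1.** *The graph $\mathcal P=\mathcal P(\mathcal N,m)$ is a PAG with clique number four and no circle at $X$. Moreover:*

1. *If $\mathbf W\in\mathrm{AS}(\mathcal P)$, then $I(\mathbf W)$ is feasible, and $G_{i,k}\in\mathbf W$ implies $i\in I(\mathbf W)$.*
2. *For every feasible $I$, there is a set $\mathbf W_I$ with $I(\mathbf W_I)=I$ that contains no $G_{i,k}$, such that $\mathbf W_I\cup\mathbf G\in\mathrm{AS}(\mathcal P)$ for every $\mathbf G\subseteq\{G_{i,k}:i\in I,\,k\in[m]\}$.*

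**Remark 1.** For example, let $H$ be the path $X,J_1,Z_1,J_2,Z_2,J_3,M$, with requests $\{Z_1\}$ and $\{Z_2\}$. A possible adjustment set can contain $R_1$ or $R_2$, but not both. Some MAGs in the class have both as ancestors of $Y$, but none of these admits adjustment. The conflict comes from the adjustability condition of [1], and is not imposed by Markov equivalence.

### 3.2. A covariance matrix for the PAG

For $0<\alpha\le1/3$, put
$$f(s)=-1+\frac{2(1-\alpha)s}{1-\alpha s}.$$
Then $f(0)=-1$, $f(1)=1$, and $1\le f'\le3$ on $[0,1]$.

**Theorem 2.** *Fix $\kappa>1$ and $\eta>0$. Given $\mathcal P=\mathcal P(\mathcal N,m)$ on $d$ vertices, a randomized polynomial-time procedure finds a rational matrix $\Sigma$ and a rational $\alpha\in(0,1/3]$ with the following properties.*

1. *$\Sigma$ is generated by a linear Gaussian model on a DAG consistent with $\mathcal P$, and the true effect in this model belongs to $\mathrm{CE}$. Also $\kappa(\Sigma)\le\kappa$, $|c|\le\eta\rho$, and $\rho\ge\rho_0$, where $\rho_0>0$ depends only on $\kappa$.*
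2. *For every $\mathbf W\subseteq\mathbf U$,*
$$\left|\frac{\beta(\mathbf W)-c}{\rho}-f\!\left(\frac{|I(\mathbf W)|}{N}\right)\right|\le\eta.\tag{2}$$
3. *With probability at least $1-2^{-d}$, $\Sigma$ is faithful to $\mathcal P$ and $\beta$ is injective on $\mathrm{AS}(\mathcal P)$.*

### 3.3. The reduction

We need networks whose value is hard to approximate. The next lemma adapts known ideas. One is the reduction from label cover to monotone satisfiability and label cut problems [19,20]. The other is the biased long code used for hypergraph vertex cover [21].

**Lemma 1.** *For every integer $t\ge2$, there are a constant $C$ and a polynomial-time reduction from 3-CNF formulas of size $n$ to networks with $N\ge t$ and $|V(H)|+N=O(n\log^Cn)$. Satisfiable formulas give $\mathrm{val}(\mathcal N)\ge1-1/t$, and unsatisfiable formulas give $\mathrm{val}(\mathcal N)\le1/t$.*

Our main result follows by combining it with Theorems 1 and 2.

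**Theorem 3.** *Fix $\kappa>1$ and $0<\varepsilon\le1/2$. There are a constant $C$ and a randomized polynomial-time reduction from a 3-CNF formula $\varphi$ of size $n$ to a pair $(\mathcal P,\Sigma)$ on $d$ variables, where $n\le d=O(n\log^Cn)$. The PAG has clique number four and no circle at $X$, and $\kappa(\Sigma)\le\kappa$. With probability at least $1-2^{-d}$, the pair is an instance and the following statements hold.*

1. *If $\varphi$ is unsatisfiable, then $|\mathrm{CE}|\le2^{\varepsilon d}$. Every possible effect is negative and lies within $\varepsilon\rho$ of $c-\rho$.*
2. *If $\varphi$ is satisfiable, then $|\mathrm{CE}|\ge2^{(1-\varepsilon)d}$. Every point of $[c-\rho,c+\rho]$ lies within $\varepsilon\rho$ of a possible effect. All but a fraction $2^{-\varepsilon d/22}$ of the possible effects are positive and lie within $\varepsilon\rho$ of $c+\rho$.*

### 3.4. Complexity analysis

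**Corollary 1.** *Fix $\kappa>1$ and $0<\varepsilon<1/2$, and consider instances with clique number at most four and $\kappa(\Sigma)\le\kappa$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none of the following tasks has a randomized polynomial-time algorithm.*

1. *Output a finite set within Hausdorff distance $(1-\varepsilon)\rho$ of $\mathrm{CE}$.*
2. *Estimate the maximum, minimum, mean, or any fixed quantile of $\mathrm{CE}$ within $(1-\varepsilon)\rho$.*
3. *Estimate $|\mathrm{CE}|$ within a factor $2^{(1/2-\varepsilon)d}$.*
4. *Decide whether all possible effects have the same sign.*
5. *Find $\mathbf W\in\mathrm{AS}(\mathcal P)$ with $\beta(\mathbf W)>0$, given that at least $99\%$ of the possible effects are positive.*

*Under randomized ETH, there is a constant $C'$ such that none of these tasks can be solved in time $2^{d/(\log d)^{C'}}$ times a polynomial in the input length.*

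**Remark 2.** The first three bounds are tight. For $\varepsilon=0$, tasks 1 and 2 are solved by reporting $c$, and task 3 by reporting $2^{d/2}$. Neither answer uses the edges of the PAG. Task 5 shows that uniform sampling from $\mathrm{AS}(\mathcal P)$ is hard too. It also shows that a listing algorithm stopped after polynomial time can miss the sign of almost all possible effects.

For a small constant error, a stronger hypothesis removes the logarithmic factors.

**Theorem 4.** *Assume randomized Gap-ETH. There are $\varepsilon_0,a>0$ such that the following holds for every $\kappa>1$. On instances with clique number at most four and $\kappa(\Sigma)\le\kappa$, no randomized algorithm estimates $\max\mathrm{CE}$ within $\varepsilon_0\rho$ in time $2^{ad}$ times a polynomial in the input length.*

### 3.5. Proof

#### 3.5.1. Proof of Theorem 1

Call $\mathbf T\subseteq\mathbf F$ *closed* if it contains the parents of its members. For closed $\mathbf T$, obtain $\mathcal M_{\mathbf T}$ from $\mathcal P$ by orienting $B_J\to A_J$ for all $J$, $V\to Y$ for $V\in\mathbf T$, and $V\leftrightarrow Y$ for $V\in\mathbf F\setminus\mathbf T$.

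**Step 1: $\mathcal M_{\mathbf F}$ is a MAG.** Order the vertices as follows: the $B_J$, then $X$, the rest of $H$, the $A_J$, the $R_i$, the $G_{i,k}$, and $Y$. All directed edges point forward. Within $H$, the only proper ancestral relation is $X\to M$, and $XM$ is not an edge of $H$. The vertex $X$ has no parents, and its proper descendants are $M,A_X,A_M,Y$. Hence no vertex is an ancestor of its spouse, and the graph is ancestral.

Suppose $\langle V,C_1,\dots,C_k,V'\rangle$ is an inducing path between non-adjacent vertices. By the ancestral property, $C_1$ is an ancestor of $V'$ but not of $V$, and $C_k$ is an ancestor of $V$ but not of $V'$. An edge $V\to C_1$ would make $C_k$ an ancestor of $V'$. Thus $V\leftrightarrow C_1$, and likewise $C_k\leftrightarrow V'$.

Each endpoint therefore has both a spouse and a parent, so it is $M$, some $R_i$ or some $G_{i,k}$. One endpoint, say $V$, is not $M$. Its only spouse is $X$, so $C_1=X$. Then $V'$ is a descendant of $X$, so $V'=M$. Now $C_k$ is a spouse of $M$, hence a junction. But all ancestors of $V$ are free, a contradiction.

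**Step 2: every $\mathcal M_{\mathbf T}$ is a MAG equivalent to $\mathcal M_{\mathbf F}$.** Pass from $\mathbf F$ to $\mathbf T$ by removing one vertex at a time, children before parents. Each step removes from a closed set $\mathbf T'$ a vertex $V$ with no child in $\mathbf T'$. We check Proposition 1(3) for the edge $V\to Y$ in $\mathcal M_{\mathbf T'}$.

- (a) The proper descendants of $V$ other than $Y$ lie in $\mathbf F\setminus\mathbf T'$, so none is a parent of $Y$.
- (b) The parents of $V$ lie in $\mathbf T'$, and its spouses are junctions. All of these are parents of $Y$.
- (c) A discriminating path ending with $V,Y$ starts at a non-neighbor of $Y$, so it starts with $B_J,A_J,J$ for some junction $J$. Since $J\ne V$, the vertex $J$ must be a collider. This contradicts $J\to A_J$.

**Step 3: there are essentially no other equivalent MAGs.** Let $\mathcal M$ be Markov equivalent to $\mathcal M_{\mathbf F}$. By Proposition 1(2), it has the arrowheads of the following unshielded colliders.

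- Any vertex of $H$ other than $X,M$, between any two of its $H$-neighbors.
- $M$, between $X$ and any $H$-neighbor of $M$.
- $X$, between any $H$-neighbor of $X$ and any $R_i$ or $G_{i,k}$.
- $R_i$, between $X$ and any $Z\in\mathbf S_i$.
- $A_J$, between $B_J$ and $J$.
- $Y$, between any neighbor $V$ and one of $A_X,A_M$ that is distinct from $V$ and not adjacent to it.

In particular, the edges of $H$ and the edges $XR_i$ are bi-directed in $\mathcal M$. Next consider the triples
$$\langle R_1,X,M\rangle,\quad\langle J^*,J,A_J\rangle,\quad\langle B_J,A_J,Y\rangle,\quad\langle Z^*,Z,R_i\rangle,\quad\langle Z,R_i,G_{i,k}\rangle,$$
where $Z\in\mathbf S_i$, and $J^*$ and $Z^*$ are $H$-neighbors of $J$ and $Z$ respectively. Each is an unshielded non-collider whose first edge has an arrowhead at the middle vertex. So $\mathcal M$ contains $X\to M$, $J\to A_J\to Y$ and $Z\to R_i\to G_{i,k}$.

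The ancestral property now forces $J\to Y$ and $X\leftrightarrow G_{i,k}$. It also forces the set $\mathbf T$ of free parents of $Y$ to be closed. Thus $\mathcal M$ equals $\mathcal M_{\mathbf T}$, except that some edges $B_JA_J$ may be bi-directed.

Each edge $B_JA_J$ can indeed be made bi-directed, by Proposition 1(3), since $B_J$ has no other neighbor. Both $\mathcal M_{\mathbf F}$ and $\mathcal M_\emptyset$ belong to the class. Hence its PAG is $\mathcal P$. The only triangles that avoid $Y$ are the sets $\{X,R_i,G_{i,k}\}$, so the clique number is four.

**Step 4: the adjustment sets.** Let $\mathcal M$ and $\mathbf T$ be as in Step 3, and delete the directed edges out of $X$. All vertices of $\mathbf J\cup\mathbf T$ are still ancestors of $X$ or $Y$, and no vertex of $\mathbf F\setminus\mathbf T$ is. All remaining edges at $X$ are bi-directed. So a collider path from $X$ is a bi-directed path, possibly followed by one step to a parent of its last vertex.

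Let $\mathbf K$ be the component of $X$ in $H[\mathbf J\cup(\mathbf T\cap\mathbf Z)]$. No vertex of $\mathbf J\cup\mathbf T$ is a spouse of $Y$, of an $A_J$, or of a $B_J$. The bi-directed paths from $X$ that avoid $\mathbf F\setminus\mathbf T$ therefore reach exactly $\mathbf K\cup(\mathbf T\setminus\mathbf Z)$. Adding the parents of these vertices gives
$$\mathbf D(\mathcal M)=(\mathbf K\setminus\{X\})\ \cup\ (\mathbf T\setminus\mathbf Z)\ \cup\bigcup_{i:\,R_i\in\mathbf T}\mathbf S_i.\tag{3}$$
This set contains a descendant of $X$ in $\mathcal M$ if and only if $M\in\mathbf K$.

Statement 1 follows because $\mathbf T$ is closed. For statement 2, take $\mathbf T=\bigcup_{i\in I}(\mathbf S_i\cup\{R_i\})\cup\mathbf G$, and note that $\mathbf K$ does not depend on $\mathbf G$. □

#### 3.5.2. Proof of Theorem 2

**The DAG.** Let $\mathcal D$ be obtained from $\mathcal M_\emptyset$ by replacing each bi-directed edge with a latent common parent. It has at most $d^2$ vertices.

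We first check that $\mathbf W_\emptyset=\mathbf D(\mathcal M_\emptyset)$ is a back-door set in $\mathcal D$. By (3), it consists of the junctions other than $X$ that are connected to $X$ in $H[\mathbf J]$. These are not descendants of $X$, and all their parents are latent. An open back-door path must enter and leave each of them through latent parents. Hence the first observed vertex after $X$ on such a path that is outside $\mathbf W_\emptyset$ is free, and it is entered through an arrowhead. All descendants of a free vertex in $\mathcal D$ are free. So the path meets a free collider before reaching $Y$, and this collider blocks it. The true effect is therefore $\beta(\mathbf W_\emptyset)\in\mathrm{CE}$.

**The base model.** Give all variables of $\mathcal D$ independent standard normal errors. Choose a rational $\mu\in(0,1/24]$ with $((1+6\mu)/(1-6\mu))^2\le\kappa$. Put
$$\lambda=\frac{\mu}{\lceil\sqrt N\rceil},\qquad \nu=N\lambda^2,\qquad \alpha=\frac{\nu\mu^2}{(1+\nu)(1+2\mu^2)},\qquad r=\frac{\alpha}{2(1-\alpha)}.$$
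Then $\mu^2/4\le\nu\le\mu^2$ and $\mu^4/10\le r\le\alpha\le\mu^4$.

Let $L_i$ and $L_i'$ be the latent variables of $X\leftrightarrow R_i$ and $R_i\leftrightarrow Y$. Define a coefficient matrix $\Lambda^0$ by
$$R_i=\mu(L_i+L_i')+e_{R_i},\qquad X=\lambda\sum_iL_i+e_X,\qquad Y=-rX-\lambda\sum_iL_i'+e_Y,$$
with all other coefficients zero. Its operator norm is at most $\sqrt2\mu+2\sqrt\nu+r\le5\mu$.

Let $Y'=Y+rX$. The $R_i$ are independent with variance $1+2\mu^2$, and
$$\mathrm{Var}(X)=1+\nu,\qquad \mathrm{Cov}(X,Y')=0,\qquad\mathrm{Cov}(X,R_i)=-\mathrm{Cov}(Y',R_i)=\lambda\mu .$$
The other observed variables are independent of $X$, $Y$ and the $R_i$. With $s=|I(\mathbf W)|/N$, we obtain
$$\mathrm{Cov}(X,Y'\mid\mathbf W)=(1+\nu)\alpha s,\qquad \mathrm{Var}(X\mid\mathbf W)=(1+\nu)(1-\alpha s).$$
So in the base model,
$$\beta(\mathbf W)=-r+\frac{\alpha s}{1-\alpha s}=rf(s).$$
Both $\mathbb E[X\mid\mathbf U]$ and $\mathbb E[Y\mid\mathbf U]$ are multiples of $\sum_iR_i$, so $\det\Gamma=0$. By (1), the base model has $c=0$ and $\rho=r$.

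**The perturbation.** Let $\tau\in(0,\mu]$ be a rational constant. To the coefficient of each edge of $\mathcal D$, add $\tau j/(d^22^{5d})$, where $j$ is drawn independently and uniformly from $[2^{5d}]$. The resulting matrix $\Lambda$ satisfies $\|\Lambda-\Lambda^0\|\le\tau$.

Let $\Sigma$ be the observed block of $(\mathrm{Id}-\Lambda)^{-1}(\mathrm{Id}-\Lambda)^{-\top}$. It is rational and computable in polynomial time. Its eigenvalues lie in
$$[(1+6\mu)^{-2},(1-6\mu)^{-2}]\subseteq[1/2,2],$$
so $\kappa(\Sigma)\le\kappa$. The base covariance $\Sigma^0$ obeys the same eigenvalue bounds.

The identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ gives $\|\Sigma-\Sigma^0\|=O(\tau)$. It also shows that the inverse of every principal submatrix changes by $O(\tau)$. All implied constants here are absolute. Hence every regression coefficient $\beta(\mathbf W)$ changes by $O(\tau)$, as do the entries of $\Gamma$ and the variances in (1). These variances are at least $1/2$, so $c$ and $\rho^2$ change by $O(\tau)$ too.

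Since $r\ge\mu^4/10$, a sufficiently small constant $\tau=\tau(\mu,\eta)$ gives properties 1 and 2, with $\rho_0=\mu^4/20$.

**Faithfulness and injectivity.** Faithfulness holds when at most $d^22^d$ nonzero polynomials in the edge coefficients do not vanish (Sec. 2.2). For distinct $\mathbf W,\mathbf W'\in\mathrm{AS}(\mathcal P)$, write $\beta(\mathbf W)$ and $\beta(\mathbf W')$ as ratios of minors of $\Sigma$. We claim that the cross-multiplied difference is also a nonzero polynomial.

Assume $\mathbf W\not\subseteq\mathbf W'$, by symmetry. By Step 4 above, a vertex of $\mathbf W\setminus\mathbf W'$ is joined to $X$ by a collider path inside $\mathbf W\cup\{X\}$. The edges of this path have no circles in $\mathcal P$, so they also belong to $\mathcal M_\emptyset$. Cut the path at the first vertex $V$ after $X$ that is not in $\mathbf W'$. Append the edge $VY$, which exists because $V\in\mathbf J\cup\mathbf F$.

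Set all coefficients of $\mathcal D$ outside the corresponding path to zero. The observed vertices strictly between $X$ and $V$ are colliders in $\mathbf W\cap\mathbf W'$, whereas $V\in\mathbf W\setminus\mathbf W'$. Whether or not $V$ is a collider, the path is open given exactly one of $\mathbf W,\mathbf W'$. For suitable coefficients, one of the two effects is therefore zero and the other is not. This proves the claim.

In total there are at most $2\cdot4^d$ polynomials to consider. The entries of $\Sigma$ have degree at most $2d$, so each polynomial has degree at most $4d^2$. By the Schwartz–Zippel lemma [22], the probability that any of them vanishes is at most $8d^24^d/2^{5d}\le2^{-d}$. □

#### 3.5.3. Proof of Lemma 1

Choose $\ell$ with $(1-1/t)^\ell\le1/(2t)$, and apply Proposition 4 with $\delta=1/(2t\ell)$. Delete isolated vertices. Replace each left label by $t$ copies with the same images. This preserves the value and makes $p$ divisible by $t$.

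**The network.** Start with a path $X,J_0,Z_0,O$, in which only $Z_0$ is a switch. For each right vertex $w$, take junctions $O_{w,0},\dots,O_{w,q}$, where $O_{w,0}=O$, $O_{w,q}=M$, and the others are new.

For each edge $e$ at $w$ and each $b\in[q]$, join $O_{w,b-1}$ to $O_{w,b}$ by a new path $P_{e,b}$. It has $2|\pi_e^{-1}(b)|+1$ interior vertices, which alternate between junctions and switches, beginning and ending with a junction. Name its switches $Z_{e,a}$ for $a\in\pi_e^{-1}(b)$.

For each edge $e$ with left endpoint $u$, and each $K\subseteq[p]$ of size $p/t$, make the request
$$\mathbf S_{e,K}=\{Z_0\}\cup\{Z_{e',a}: e'\text{ is an edge at }u,\ a\in K\}.$$
The graph $H$ is bipartite, and $X,M$ have no common neighbor. The empty set is feasible because every path from $X$ to $M$ passes through $Z_0$. The other conditions of Definition 2 are immediate. Finally, $N=|E|\binom p{p/t}\ge t$ and $|V(H)|+N=O_t(|E|)$.

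Let $I$ be a nonempty set of requests. For a left vertex $u$, let $\mathcal L_u$ be the set of labels that lie in no $K$ with $(e,K)\in I$ and $e$ at $u$. The parts of $H$ built for different right vertices share only $O$ and $M$. So $I$ is feasible if and only if the following holds.

> (∗) Every right vertex $w$ has a label $b_w$ such that, for every edge $e=(u,w)$, some $a\in\mathcal L_u$ has $\pi_e(a)=b_w$.

**Satisfiable case.** Take a labeling that satisfies all edges. Let $I$ consist of the pairs $(e,K)$ with $a_u\notin K$, where $u$ is the left endpoint of $e$. Then $a_u\in\mathcal L_u$ for all $u$, so (∗) holds. Moreover, $|I|=(1-1/t)N$.

**Unsatisfiable case.** Suppose $I$ is feasible and $|I|>N/t$. If $|\mathcal L_u|>\ell$, then a uniformly random $K$ avoids $\mathcal L_u$ with probability at most $(1-1/t)^\ell\le1/(2t)$. The edges at such vertices thus contribute at most $N/(2t)$ members to $I$. It follows that more than a fraction $1/(2t)$ of the edges have $|\mathcal L_u|\le\ell$ at their left endpoint.

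Label each $w$ by $b_w$, and each $u$ by a uniformly random member of $\mathcal L_u$, which is nonempty by (∗). The expected fraction of satisfied edges exceeds $1/(2t\ell)=\delta$, a contradiction. □

#### 3.5.4. Proof of Theorem 3

Take $t=\lceil10/\varepsilon\rceil\le11/\varepsilon$ and the network of Lemma 1. Let $d_0$ be the number of vertices of $\mathcal P(\mathcal N,m)$ other than the $G_{i,k}$; it does not depend on $m$. Set
$$m=\lceil t\max(d_0,n)/N\rceil,\qquad g=Nm,\qquad d=d_0+g .$$
Then $d_0\le g/t$, $g\ge(1-1/t)d$, and $n\le d=O(n\log^Cn)$.

Apply Theorem 2 with $\eta=1/t$, and assume that its property 3 holds. Possible effects then correspond bijectively to members of $\mathrm{AS}(\mathcal P)$. Write $s(\mathbf W)=|I(\mathbf W)|/N$. Since $|c|\le\rho/t$ and $\varepsilon\le1/2$, numbers within $\varepsilon\rho$ of $c-\rho$ are negative, and numbers within $\varepsilon\rho$ of $c+\rho$ are positive.

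To count adjustment sets, first choose their members other than the $G_{i,k}$, and then choose among the $G_{i,k}$ with $i\in I(\mathbf W)$. By Theorem 1(1), for every $x\in[0,1]$,
$$|\{\mathbf W\in\mathrm{AS}(\mathcal P):s(\mathbf W)\le x\}|\le2^{d_0+xg}\le2^{(x+1/t)g}.\tag{4}$$

Suppose $\varphi$ is unsatisfiable. Then $s(\mathbf W)\le1/t$ for every $\mathbf W\in\mathrm{AS}(\mathcal P)$. So (4) gives $|\mathrm{CE}|\le2^{2d/t}$. By (2) and $f'\le3$, every possible effect is within $4\rho/t$ of $c-\rho$.

Suppose $\varphi$ is satisfiable. Theorem 1(2) gives
$$|\mathrm{CE}|\ge2^{(1-1/t)g}\ge2^{(1-2/t)d}.$$
By (4), the fraction of possible adjustment sets with $s(\mathbf W)\le1-3/t$ is at most $2^{-g/t}\le2^{-\varepsilon d/22}$. By (2), all the others give effects within $10\rho/t$ of $c+\rho$.

Finally, subsets of feasible sets are feasible, so $s$ takes every value $j/N\le\mathrm{val}(\mathcal N)$. As $N\ge t$, every point of $[0,1]$ is within $1/t$ of such a value. By (2), every point of $[c-\rho,c+\rho]$ is within $4\rho/t$ of a possible effect. □

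#### 3.5.5. Proof of Corollary 1

Apply Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$, and let $n$ be large. We show that each task decides whether $\varphi$ is satisfiable.

In the unsatisfiable case, the maximum, the mean and every quantile are at most $c-(1-\varepsilon/2)\rho$. In the satisfiable case, the maximum, the mean and any fixed quantile of positive order are at least $c+(1-\varepsilon/2-o(1))\rho$. An estimate with error at most $(1-\varepsilon)\rho$ thus exceeds the computable number $c$ exactly in the satisfiable case. For the minimum, replace $Y$ by $-Y$. This handles task 2.

In task 1, the largest element of the output estimates $\max\mathrm{CE}$ within $(1-\varepsilon)\rho$. In task 3, the estimate exceeds $2^{d/2}$ exactly in the satisfiable case. In task 4, both signs occur exactly in the satisfiable case.

For task 5, run the algorithm for its allotted time. Accept if it returns a set $\mathbf W$ such that $I(\mathbf W)$ is feasible and $s(\mathbf W)>1/t$. This never happens in the unsatisfiable case. In the satisfiable case, the promise holds and every correct output is accepted, because $s(\mathbf W)\le1/t$ implies $\beta(\mathbf W)<0$.

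Each test succeeds with probability at least $2/3-2^{-d}$, which repetition amplifies. A polynomial-time algorithm would thus put 3-SAT in BPP. For $C'=C+1$, we have $d/(\log d)^{C'}=O(n/\log n)$, which gives the statement under ETH. □

#### 3.5.6. Proof of Theorem 4

Take a formula of size $n$ with at least three variables. For each variable $x$, join $X$ to $M$ by a path
$$X,\ J_x,\ Z_{x,0},\ J_x',\ Z_{x,1},\ J_x'',\ M,$$
whose switches are $Z_{x,0}$ and $Z_{x,1}$. For each clause, fix three distinct variables that include those of the clause, and make one request for each of their eight assignments. If the assignment satisfies the clause, the request consists of the three corresponding switches. Otherwise, it consists of both switches of one variable.

A set of requests is feasible exactly when it never uses both switches of a variable. Hence $8\,\mathrm{val}(\mathcal N)$ is the largest fraction of clauses that can be satisfied.

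Take $m=1$, so that $d=O(n)$ with an absolute constant. Apply Theorem 2 with $\eta=\varepsilon_0=\gamma/64$. Let $\hat\beta$ estimate $\max\mathrm{CE}$ within $\eta\rho$. By Theorem 1, (2) and $f'\ge1$, the number $(\hat\beta-c)/\rho$ is

- at least $f(1/8)-2\eta$ if the formula is satisfiable;
- at most $f(1/8)-6\eta$ if every assignment violates at least a fraction $\gamma$ of the clauses.

Since $c$, $\rho^2$ and $\alpha$ are computable rationals, the two cases can be told apart in polynomial time. For a sufficiently small $a>0$, this contradicts Gap-ETH. □

## 4. Comparison with the case of no latent variables

### 4.1. Efficient approximation for a CPDAG

Without latent variables, the equivalence class is represented by a completed partially directed acyclic graph (CPDAG) $\mathcal C$. The local IDA algorithm [2] evaluates $\beta$ on each possible parent set of $X$, and reports zero when that set contains $Y$. Let $\mathrm{AS}_0(\mathcal C)$ be the family of possible parent sets that do not contain $Y$, and assume it is nonempty.

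The following elementary proposition serves as a contrast to Corollary 1. Its first part is a direct consequence of [2] and chordality.

**Proposition 5.** *Fix $\varepsilon>0$. Given a CPDAG $\mathcal C$ and a rational positive definite $\Sigma$, the following hold.*

1. *The family $\mathrm{AS}_0(\mathcal C)$ can be counted in polynomial time and sampled uniformly in expected polynomial time. Hence the mean of $\beta$ over this family can be estimated within $\varepsilon\rho$ in randomized polynomial time.*
2. *If $\kappa(\Sigma)\le\kappa$ for a fixed $\kappa$, then a set within Hausdorff distance $(2(\kappa^2-1)+\varepsilon)\rho$ of $\{\beta(\mathbf W):\mathbf W\in\mathrm{AS}_0(\mathcal C)\}$ can be computed in polynomial time.*

**Remark 3.** As $\kappa\to1$, the error achievable in polynomial time, in units of $\rho$, tends to zero without latent variables. With them, it equals one for every $\kappa>1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The comparison of counts and means is also like for like: $\beta$ is injective on our hard instances, so Corollary 1 holds whether one counts adjustment sets or distinct effects.

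### 4.2. Proof

#### 4.2.1. Proof of Proposition 5

The possible parent sets of $X$ consist of its parents in $\mathcal C$ together with a clique, possibly empty, of its undirected neighbors. These neighbors induce a chordal graph [2,23]. Delete $Y$ from this graph and take a perfect elimination order. A nonempty clique consists of its first vertex and an arbitrary subset of that vertex's later neighbors.

Thus $\mathrm{AS}_0(\mathcal C)$ is a disjoint union of at most $d$ explicit families of the form $\{\mathbf W:\mathbf W_-\subseteq\mathbf W\subseteq\mathbf W_+\}$. This gives counting and sampling. By Proposition 3, $O(\varepsilon^{-2})$ samples estimate the mean within $\varepsilon\rho$.

For part 2, put $y_V=\mathrm{Cov}(V,Y-\beta(\emptyset)X)$ and $x_V=\mathrm{Cov}(V,X)$ for $V\in\mathbf U$. Then
$$\beta(\mathbf W)-\beta(\emptyset)=-\frac{x_{\mathbf W}^\top\Sigma_{\mathbf W\mathbf W}^{-1}\,y_{\mathbf W}}{\mathrm{Var}(X\mid\mathbf W)}.$$
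We compare this with $\sum_{V\in\mathbf W}w_V$, where $w_V=-x_Vy_V/(\mathrm{Var}(X)\mathrm{Var}(V))$.

Multiplying $\Sigma$ by a positive scalar changes none of $\beta$, $\rho$ and $w$. So assume that its eigenvalues lie in $[1,\kappa]$. The matrix $\Sigma_{\mathbf W\mathbf W}^{-1}/\mathrm{Var}(X\mid\mathbf W)$ has eigenvalues in $[\kappa^{-2},1]$. So does the diagonal matrix with entries $1/(\mathrm{Var}(X)\mathrm{Var}(V))$. Therefore
$$\Big|\beta(\mathbf W)-\beta(\emptyset)-\sum_{V\in\mathbf W}w_V\Big|\le(1-\kappa^{-2})\,\|x\|\,\|y\|.\tag{5}$$

With the normalization and notation of the proof of Proposition 3, equation (1) gives
$$4\rho^2\ge\frac{\Gamma_{12}^2+\det\Gamma}{\sigma^2}=\frac{\Gamma_{11}\Gamma_{22}}{\sigma^2}\ge\frac{\|x\|^2\|y\|^2}{\kappa^4}.$$
So the right side of (5) is at most $2(\kappa^2-1)\rho$. Also $\omega=\sum_V|w_V|\le\|x\|\|y\|\le2\kappa^2\rho$.

If $\omega=0$, output $\{\beta(\emptyset)\}$. Otherwise, round each $w_V$ to the nearest multiple of $\varepsilon\omega/(2\kappa^2d)$. This changes each subset sum by at most $\varepsilon\rho$ and leaves $O(d+\kappa^2d/\varepsilon)$ possible sums. Dynamic programming finds those attained in each of the families above. Output these sums, shifted by $\beta(\emptyset)$. □

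## 5. Conclusion

We have shown that the exponential cost of set determination with latent variables is not only a matter of output size. For linear Gaussian models, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method improves by a constant factor on the worst-case error of an estimate that ignores the PAG. Under randomized Gap-ETH, the running time of Wang et al. [1] is optimal up to the constant in the exponent, even for an error of $\varepsilon_0\rho$.

These are worst-case results, and they leave two questions open. The first is which additional structure makes approximation tractable. Our instances have many latent variables, high degrees at $X$ and $Y$, and many small edge coefficients. They are faithful, but we claim no strong form of faithfulness. The second question is whether the logarithmic factors in Corollary 1 can be removed, so that every error $(1-\varepsilon)\rho$ requires time $2^{\Omega(d)}$.
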